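# A Lane Formula for Asymptotically Optimal Physical Sorting on Narrow Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeled mobile agents stand on a grid with $h\ge 2$ rows, and each must reach a prescribed cell. They move simultaneously and must not collide. We ask for the least number of time steps this takes, as a function of the instance.

We define an explicit quantity $\Lambda$ from one principle: two convoys that must pass each other need a *whole* number of rows each. Under the standard motion rule of multi-agent path finding, at any density, the optimal makespan is at least $\Lambda$, and it is $(1+o(1))\Lambda$ whenever $h=o(\Lambda)$. A matching schedule can be found in expected polynomial time. If agents may only enter empty cells, the same holds with $2\Lambda$ in place of $\Lambda$. In that case $\Lambda$ is computed on pairs of columns, the lower bound loses one step, and the initial and final configurations must fill at most half of each pair. The proof rests on an exact min–max theorem for lattice paths with vertex capacity $h$. As an application, under the standard rule the worst-case makespan for travel distance $d$ on a long grid is $(2+1/\lfloor h/2\rfloor+o(1))\,d$ when $h=o(d)$.

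*Keywords:* physical sorting, multi-agent path finding, makespan, min–max theorem, smart transportation

## 1. Introduction

Picture a long road with $h$ lanes, crowded with agents that each have a destination somewhere along it. Some must travel left, some must travel right, and some are merely in the way. How long does it take, under the best possible coordination, to bring all of them to their destinations?

Rabinovich, Amir and Bruckstein [1] answered this exactly for two rows and two colors, when one row is initially empty and the colors go to opposite ends. They found that a single agent travelling against the flow can double the answer. They asked what happens with more rows, with agents starting anywhere, and with general permutations in place of two colors. With these extensions and prescribed destinations, the problem becomes multi-agent path finding on a rectangle. For arbitrary instances, the best guarantees we know of are approximations within large constant factors [2, 3].

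In this work we determine the optimal makespan to leading order whenever the number of rows is small compared with the distances travelled. Call the agents that start to the left of a point $p$ and end to the right of a point $q$ a *convoy*. A row moving right at full speed for $T$ steps delivers $T+p-q$ of them. Divide the size of the convoy by this number and **round up**. We call the result the number of lanes the convoy needs. Let $\Lambda$ be the least $T$, at least the largest travel distance, for which any two convoys that must pass each other need at most $h$ lanes together.

The rounding matters. In Figure 1, $6\ell$ agents must cross the middle of a three-row grid, so counting gives a lower bound of $2\ell$ steps. One might hope to approach this bound by letting the two colors share the third row. This is impossible: every schedule needs $\Lambda=3\ell$ steps, as if only two rows carried traffic.

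```
R R R R B B B B          B B B B R R R R
R R R R B B B B    ->    B B B B R R R R
R R R R B B B B          B B B B R R R R
```
*Figure 1: Two full blocks of $\ell=4$ columns exchange places on three rows.*

Our main result (Theorem 4.3) is that, to leading order, there is no other obstruction. Under the standard motion rule, every instance satisfies
$$\Lambda\le \mathrm{OPT}\le \Lambda+O\big(L+L^{1/6}\Lambda^{5/6}\big),\qquad L=h+\lceil\log_2(\Lambda+2)\rceil .$$
Under the stricter rule of [1], a moving agent takes up two cells. The corresponding formula then holds if the initial and final configurations fill at most half of each pair of columns. The doubling found in [1] is the rounding of one agent up to one lane.

The formula also gives sharp worst-case constants for narrow grids under the standard rule (Corollary 7.5). The stretch factor, shown to be bounded in [2], is asymptotically $2+1/\lfloor h/2\rfloor$. The hardest instance on $m$ columns takes $(h/(2\lfloor h/2\rfloor)+o(1))\,m$ steps when $h=o(m)$.

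For the lower bound, we follow an observer who moves so that neither convoy can pass it too quickly. For the upper bound, we first forget which row each agent is in, and prove that $\Lambda$ is the **exact** optimum of the resulting problem (Theorem 5.1). We then return to the grid by moving agents in long trains, so that little time is spent changing rows.

## 2. Related Work

Demaine et al. [2] proved that minimizing makespan on a rectangular grid is NP-hard. They and Yu [3] gave constant-factor approximations. Guo and Yu [4] obtained asymptotic ratios between $1$ and $1.5$ for *random* instances of density at most $1/2$, in part by dedicating rows to directions. For arbitrary instances they proved the bound $4m+8h$, where $m\ge h\ge3$. McManamon and Yu [5] study worst-case makespan on other graph classes. Lane-changing problems with different objectives appear in [6, 7].

Routing by matchings [8] allows neighbors to exchange places. On a fully occupied path, Kawahara, Saitoh and Yoshinaka [9] showed that odd–even sorting is within one round of optimal. We borrow two classical ideas from this area. One is to analyze a permutation through all of its two-color thresholds [10, §5.3.4]. The other, used in Section 6, is to replace comparisons by merging and splitting blocks [11].

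Theorem 5.1 concerns paths in a directed grid with terminals on the boundary. The closest results we know are the cut conditions of Okamura and Seymour [12] and Frank [13] for undirected *edge*-disjoint paths. Our capacities are on vertices, and the two directions of a cut must be rounded separately. Our lower bound develops the idea in [1] of following one agent that meets the opposing agents one at a time.

## 3. Model

There are $n$ agents on a grid with $h\ge2$ rows. They have distinct start cells and distinct target cells. In each time step every agent waits or moves to an adjacent cell, and no two agents may end the step in the same cell. We consider two motion rules.

1. Under the **standard rule** [2, 4], the only further restriction is that two agents may not exchange cells.
2. Under the **strict rule** [1], an agent may only enter a cell that is empty at the beginning of the step.

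The *makespan* of a schedule is its number of time steps, and $\mathrm{OPT}$ is the least makespan of a schedule that takes all agents to their targets.

Put $c=1$ for the standard rule and $c=2$ for the strict rule. The grid has $cm$ columns, with $m\ge3$, grouped into $m$ *sites* of $c$ consecutive columns. **We assume throughout that each site contains at most $h$ starts and at most $h$ targets.** Under the standard rule this is automatic. Under the strict rule it is the half-density condition. Intermediate configurations are unrestricted.

We place the sites at the integers $1,\dots,m$ and call the half-integers *cuts*. Agent $A$ has start site $s(A)$ and target site $z(A)$. Let $d=\max_A|s(A)-z(A)|$ and $\eta=\lfloor h/2\rfloor$.

**Definition 3.1.** A *relaxed schedule* of capacity $H$ and length $T$ moves each agent $A$ along the real line from $s(A)$ to $z(A)$ in $2T$ *half-steps*. In a half-step every agent moves by $+\frac12$ or $-\frac12$. At most $H$ agents may be at the same point at the same time.

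**Observation 3.2.** A standard schedule of makespan $T$ gives a relaxed schedule of capacity $h$ and length $T$.

*Proof.* Let an agent that keeps its column $x$ visit $x+\frac12$ and return, if it waits. Each row then contributes at most one waiting or horizontally moving agent to the point $x+\frac12$.

To include vertical moves, let $a$ agents move from column $x$ to $x+1$, let $b$ move from $x+1$ to $x$, and let $v_x$ keep column $x$. There is room for $h-a-b\ge0$ further agents at $x+\frac12$. We must distribute the $v_x$ agents of each column between $x-\frac12$ and $x+\frac12$. By Hall's theorem it suffices to check each interval of columns $[x,x']$.

Consider the $x'-x+2$ points $x-\frac12,\dots,x'+\frac12$, and the agents that either move through one of them or keep a column of the interval. At most $h(x'-x+1)$ of these agents begin the step in the interval, and at most that many end it there. The others enter the interval in the first count and leave it in the second. At most $2h$ agents enter or leave, so one of the two counts gives a total of at most $h(x'-x+2)$, as required. ∎

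## 4. A lower bound on makespan

**Definition 4.1.** For cuts $p,q$ and a time $T$, let
$$R(p,q)=|\{A: s(A)<p,\ z(A)>q\}|,\qquad U(p,q)=T+p-q,$$
$$B(p,q)=|\{A: s(A)>p,\ z(A)<q\}|,\qquad V(p,q)=T-p+q.$$
The pairs $(p,q)$ and $(p',q')$ are **opposing** if $p\le p'$, $q\ge q'$, $R(p,q)>0$ and $B(p',q')>0$.

**Definition 4.2.** An integer $T\ge d$ is **admissible** if all opposing pairs satisfy
$$\left\lceil\frac{R(p,q)}{U(p,q)}\right\rceil+\left\lceil\frac{B(p',q')}{V(p',q')}\right\rceil\le h .$$
We let $\Lambda$ be the least admissible $T$.

The denominators are positive because $T\ge d$. The condition fails exactly when there are opposing pairs and integers $a,b\ge0$ with
$$a+b=h-1,\qquad R(p,q)>a\,U(p,q),\qquad B(p',q')>b\,V(p',q').\tag{4.1}$$
We call this a *violation*. Hence $\Lambda$ is the larger of $d$ and
$$\max_{\text{opposing pairs}}\ \max_{a+b=h-1}\ \left\lceil\min\left\{\frac{R(p,q)}a+q-p,\ \ \frac{B(p',q')}b+p'-q'\right\}\right\rceil,$$
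where division by zero gives $\infty$.

This section and the next three prove the following.

**Theorem 4.3.** Let $L=h+\lceil\log_2(\Lambda+2)\rceil$. Every instance of the model in Section 3 satisfies
$$c\Lambda-(c-1)\ \le\ \mathrm{OPT}\ \le\ c\Lambda+O\big(L+L^{1/6}\Lambda^{5/6}\big),$$
with an absolute implied constant. A randomized algorithm finds a schedule meeting the upper bound in expected time polynomial in $hm$.

For the lower bound, fix either a relaxed schedule of capacity $h$ or a strict schedule. In a strict schedule we measure length in sites and time in units of two steps, and let the agents wait once they have finished. In both cases agents have speed at most $1$.

Color some agents red and some others blue. An *observer* occupies points $(y,t)$ with $2t$ a nonnegative integer and $y\in\frac12+t+\mathbb Z$. No agent is ever at such a point. Let $\mathrm{red}(y,t)$ count the red agents to the right of $y$ at time $t$, and let $\mathrm{blue}(y,t)$ count the blue agents to its left. Put $u=t-y$ and $v=t+y$. The observer has three moves:

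- *right*, to $(y+\frac12,t+\frac12)$, with $(\Delta u,\Delta v)=(0,1)$;
- *left*, to $(y-\frac12,t+\frac12)$, with $(\Delta u,\Delta v)=(1,0)$;
- *wait*, to $(y,t+1)$, with $(\Delta u,\Delta v)=(1,1)$.

**Lemma 4.4.** Let $a,b\ge0$ and $a+b=h-1$. The observer always has a move that increases $\mathrm{red}$ by at most $a\,\Delta u$ and $\mathrm{blue}$ by at most $b\,\Delta v$. In a relaxed schedule it never needs to wait.

*Proof.* By the speed limit, moving right does not increase $\mathrm{red}$, and moving left does not increase $\mathrm{blue}$.

In a relaxed schedule, the point $y$ holds at most $h$ agents at time $t+\frac12$. So it holds at most $b$ blue agents or at most $a$ red ones. In the first case the observer moves right, since only these blue agents can pass it. In the second case it moves left.

In a strict schedule, consider the next two time steps. In each row at most one agent crosses $y$ during them, possibly twice. Indeed, just after a crossing, one of the two cells at $y$ holds the crossing agent and the other is empty. If at most $a$ red agents change sides rightward and at most $b$ blue agents change sides leftward, the observer waits.

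Otherwise, by symmetry, assume red agents change sides rightward in at least $a+1$ rows. The observer moves right. At time $t+\frac12$, a blue agent that has passed it either is in the column just right of $y$ or has just crossed $y$. Each row holds at most one such agent, because a cell just vacated is still empty. The $a+1$ rows hold none: no blue agent crosses in them, and the cell just right of $y$ either holds the red agent or is empty and about to receive it. So $\mathrm{blue}$ grows by at most $b$. ∎

**Lemma 4.5.** If the schedule finishes by the integer time $T$, then $T$ is admissible.

*Proof.* Clearly $T\ge d$. Suppose there is a violation (4.1). Color the agents counted by $R(p,q)$ red and those counted by $B(p',q')$ blue. Start the observer at $(p,0)$ and apply Lemma 4.4 until its time is at least $T$. Since $q\ge q'$, its last position is at most $q$ or at least $q'$.

*Case 1: the last position is at most $q$.* Then $u$ rises in unit increments from $-p$ and takes the value $T-q$ at some time $t\le T$. At the start, $\mathrm{red}=0$. When $u=T-q$, every red agent is to the right of the observer, since otherwise it could not pass $q$ by time $T$. Hence $R(p,q)\le a(T+p-q)$.

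*Case 2: the last position is at least $q'$.* Then $v$ rises from $p$ and takes the values $p'$ and $T+q'>p'$ at times at most $T$. When $v=p'$, no blue agent has had time to pass the observer. When $v=T+q'$, all of them must have passed it. Hence $B(p',q')\le b(T-p'+q')$.

Both cases contradict (4.1). ∎

With Observation 3.2, this gives $\mathrm{OPT}\ge\Lambda$ under the standard rule. Under the strict rule it gives $\lceil \mathrm{OPT}/2\rceil\ge\Lambda$. This is the lower bound of Theorem 4.3.

## 5. Optimal algorithm for the relaxed model

**Theorem 5.1.** A relaxed schedule of capacity $h$ and integer length $T$ exists if and only if $T$ is admissible. It can be found in time polynomial in $hm$ and $T$.

Necessity is Lemma 4.5. We prove sufficiency one half-step at a time. For later use we allow any capacity $H$, with at most $H$ starts and $H$ targets per site.

In this section $T$ is the *remaining* time, $N=2T$, and $s(A)$ is the current position of $A$. The current sites are the points of $T+\mathbb Z$, and the cuts $p$ lie halfway between them. The targets and their cuts $q$ do not move. Thus $U$ and $V$ are integers with $U+V=N$.

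**Definition 5.2.** A **lane assignment** for time $T$ is a function $\alpha(p,q)\in\{0,\dots,H\}$, nondecreasing in $p$ and nonincreasing in $q$, such that with $\beta=H-\alpha$,
$$R\le\alpha U\quad\text{and}\quad B\le\beta V\qquad\text{whenever }|p-q|\le T.$$

**Lemma 5.3.** If $T$ is admissible, there is a lane assignment with $H=h$.

*Proof.* Let $\alpha(p,q)$ be the largest value of $\lceil R/U\rceil$ over the pairs $(p_0,q_0)$ with $p_0\le p$, $q_0\ge q$ and $R(p_0,q_0)>0$. Let it be $0$ if there is no such pair. The agents counted by $R$ start in an interval of $U$ sites, so $\alpha\le h$. Likewise $B\le hV$, which gives the bound on $B$ when $\alpha=0$. When $\alpha>0$, that bound is admissibility. ∎

If a lane assignment exists for $T=0$, then $R(p,p)=B(p,p)=0$ for all $p$, so every agent is at its target. It therefore suffices to maintain one while $T$ decreases.

Let $T\ge\frac12$. Write $x^\pm=x\pm\frac12$ for the cuts beside a site $x$. Let $n_x$ be the number of agents at $x$. Let $n_x^>(q)$ and $n_x^<(q)$ count those with targets to the right and to the left of $q$. The **demands** of $x$ are
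$$\hat r_x=\max_{|q-x|<T}\ \min\Big\{n_x^>(q),\ \big(R-\alpha(U-1)\big)(x^+,q)\Big\},$$
$$\hat l_x=\max_{|q-x|<T}\ \min\Big\{n_x^<(q),\ \big(B-\beta(V-1)\big)(x^-,q)\Big\},$$
where a negative demand is replaced by $0$.

> **Algorithm 1: one half-step.**
>
> 1. Compute the demands.
> 2. Scan the sites from left to right, starting with $r_x=0$ to the left of all agents. Set $r_x=\max\{\hat r_x,\ r_{x-1}+n_x-H\}$ and $l_x=n_x-r_x$.
> 3. At each site $x$, move the $r_x$ agents with the largest targets right, and the other $l_x$ agents left.

The scan ensures $r_{x-1}+l_x\le H$, so the capacity is respected. We show that meeting the demands preserves a lane assignment, and then that the scan meets them.

**Lemma 5.4.** If $r_x\ge\hat r_x$ and $l_x\ge\hat l_x$ for all $x$, then after the half-step there is a lane assignment for time $T-\frac12$ whose values are among those of $\alpha$.

*Proof.* The new cuts are the old sites. Using primes for the new quantities,
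$$U'(x,q)=U(x^-,q)=U(x^+,q)-1,\qquad V'(x,q)=V(x^+,q)=V(x^-,q)-1.$$
Set $\alpha'(x,q)=\alpha(x^-,q)$ if $n_x^>(q)\le r_x$, and $\alpha'(x,q)=\alpha(x^+,q)$ otherwise. This is nondecreasing in $x$. It is nonincreasing in $q$, because the smaller option is used for the larger $q$. Now let $|q-x|\le T-\frac12$.

*Case 1: $n_x^>(q)>r_x$.* All agents at $x$ with targets left of $q$ move left, so $B'=B(x^+,q)\le\beta'V'$. Also $R'=R(x^+,q)-r_x$, and $r_x\ge\hat r_x$ gives $R'\le\alpha'U'$.

*Case 2: $n_x^>(q)\le r_x$.* Now $R'=R(x^-,q)\le\alpha'U'$ and $B'=B(x^-,q)-l_x$. If $l_x<n_x^<(q)$, then $l_x\ge\hat l_x$ gives $B'\le\beta'V'$. Otherwise $B'=B(x^+,q)\le\beta(x^+,q)V'\le\beta'V'$. ∎

Demands that point toward each other can both be met only if there is room between them. To measure this room, define
$$g(p,q)=H\,V(p,q)+R(p,q)-B(p,q).$$
The difference $R-B$ is the number of agents left of $p$ minus the number of targets left of $q$. Hence
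$$g(p,q)=\bar e(q)-e(p)\tag{5.1}$$
for nondecreasing functions $e$ and $\bar e$. Across a site $x$, the function $e$ rises by the number of *vacancies* $H-n_x$. Across a target site, $\bar e$ rises by $H$ minus the number of targets there.

Let $|p-q|\le T$. The lane assignment gives $0\le g\le HN$, $R\le g-\alpha V$ and $B\le HN-g-\beta U$. Therefore
$$\begin{aligned}R-\alpha(U-1)&\le\min\{\alpha,\ g-\alpha(N-1)\}\le g/N,\\ B-\beta(V-1)&\le\min\{\beta,\ HN-g-\beta(N-1)\}\le H-g/N.\end{aligned}\tag{5.2}$$
In each line, the last inequality averages the two terms with weights $1-1/N$ and $1/N$.

**Lemma 5.5.** For all sites $x\le y$,
$$\hat r_x+\hat l_y\le H+e(y^-)-e(x^+).\tag{5.3}$$
Consequently Algorithm 1 meets all demands.

*Proof.* The right side is $n_x$ if $x=y$, and at least $H$ otherwise. So we may assume both demands are positive. Let them be attained at $q$ and $q'$, and write $\alpha=\alpha(x^+,q)$ and $\beta=\beta(y^-,q')$.

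Suppose $q\ge q'$. If $x=y$, the left side is at most $n_x^>(q)+n_x^<(q')\le n_x$. If $x<y$, monotonicity gives $\alpha+\beta\le H$, and (5.2) applies.

Suppose $q<q'$. If $\alpha+\beta<H$, monotonicity forces $x<y$, and (5.2) applies again. If $\alpha+\beta\ge H$, then (5.2) and (5.1) give
$$\hat r_x+\hat l_y\le g(x^+,q)+HN-g(y^-,q')-H(N-1)\le H+e(y^-)-e(x^+).$$

Finally, unrolling the scan gives $r_y=\hat r_x-e(y^+)+e(x^+)$ for some $x\le y$. Hence $l_y=H+e(y^-)-e(x^+)-\hat r_x\ge\hat l_y$. ∎

Lemmas 5.3–5.5 prove Theorem 5.1. Note that the algorithm remains correct if we raise the demands in any way that preserves (5.3).

## 6. Full configurations

On the grid, changing rows takes time. We will therefore move agents in *trains* of about $k$ agents in one row, and regroup them only after each journey of $k/2$ sites.

Each site has one *slot* in each row. Under the standard rule the slots are the cells. Under the strict rule they are the left cells of the sites in odd rows and the right cells in even rows. Under either rule, the following take $c$ time steps:

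- moving any set of agents by one slot along their rows, provided no two exchange slots or end in the same slot;
- rotating rows $2j-1$ and $2j$ by one slot as a single cycle, with the odd row moving right, for all $j$ at once.

Under the strict rule, each agent does this by passing through the empty cell between two slots.

We need two tools. The first is known for the standard rule [2, 3]. Appendix A gives a short proof for both rules.

**Lemma 6.1.** Every instance has a schedule of makespan $O(d+h)$, computable in polynomial time.

The second lets an agent keep nearly the same position in every train it joins.

**Lemma 6.2.** Let $k\ge2$. Suppose we are given sets of agents, called trains, with sizes between $k$ and $k+2$, and each agent lies in at most $N$ of them. In expected polynomial time we can give each agent an *offset* in $\{1,\dots,k\}$ so that, in every train and for every $j$, the $j$th smallest offset is within $\Delta=O(\sqrt{k\log(kN)})$ of $j$.

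*Proof.* Choose the offsets independently and uniformly. Call a train bad if, for some $j\le k$, the number of its offsets that are at most $j$ differs from $j$ by more than $\Delta-1$. By Hoeffding's inequality this has probability at most $2k\exp(-2(\Delta-3)^2/(k+2))$. For suitable $\Delta$ this is below $1/(3(k+2)N)$. Each train shares agents with fewer than $(k+2)N$ others.

The local lemma of Moser and Tardos [14] now applies. It states that if each bad event has probability at most $\pi$ and shares variables with at most $\Gamma$ others, and $\mathrm e\pi(\Gamma+1)\le1$, then all bad events can be avoided with an expected number of resamplings linear in their number. ∎

The overhead of our schedules will be of order
$$\Phi(T,k)=k+(T/k+1)\big(h+\sqrt{k\log(T+k)}\big).$$
Call an instance **full** if $n=hm$. Write $(x)_+=\max\{x,0\}$.

**Lemma 6.3.** In a full instance, every admissible $T$ satisfies
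$$R(p,q)\le\eta\,(T+p-q)_+\ \ \text{for }p\le q,\qquad B(p,q)\le\eta\,(T-p+q)_+\ \ \text{for }p\ge q,\tag{6.1}$$
for all cuts in $[\frac12,m+\frac12]$. If $T\ge0$ satisfies (6.1) and $2\le k\le m$ is even, there is a schedule of makespan $cT+O(\Phi(T,k))$.

*Proof.* In a full instance $B=R+h(q-p)$. If $p\le q$ and $R>\eta(U)_+$, then $B>\eta V$. The pair $(p,q)$ then opposes itself and needs at least $2\eta+2>h$ lanes. The case $p\ge q$ is symmetric.

After increasing $k$ by a factor of at most two, keeping it even, we can divide the sites into *blocks* of widths between $k$ and $k+2$. In one *round*, a block of width $k'$ sends its $\eta k'$ agents with the largest targets to its right boundary, and its $\eta k'$ agents with the smallest targets to its left boundary. Each boundary returns as many agents to each side as it received from that side, sending the smaller targets left.

We claim that, for block boundaries $p$ and $q$, a round preserves (6.1) with $T$ replaced by $T-k$. By symmetry let $p\le q$. At the ends of the grid $R=0$, so let $p$ have neighboring boundaries $p_0<p<p_1$. Let $\rho$ count the agents of the left block with targets right of $q$. Let $\sigma$ count those of the right block with targets left of $q$. The round lowers $R(p,q)$ by at least $\min\{\eta k,\rho,\sigma\}$.

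Both $R(p,q)-\eta k$ and $R(p,q)-\rho=R(p_0,q)$ are at most $\eta(T-k+p-q)_+$. So is $R(p,q)-\sigma$. For $p<q$ it equals $R(p_1,q)-h(p_1-p)$, and $h\ge2\eta$. For $p=q$ it equals $B(p_1,q)$. This proves the claim. After $\lceil T/k\rceil$ rounds, every agent is therefore in its target block.

To carry out a round on the grid, arrange each block in $h$ trains, one per row, ordered by the offsets of Lemma 6.2. Among the first $2\eta$ rows, the odd ones hold the agents sent right and the even ones hold those sent left. For the end of the round, prescribe a similar arrangement. Its odd rows hold the agents arriving from the left boundary, and its even rows hold those arriving from the right boundary. If $h$ is odd, the last row stays still.

Rotate the row pairs of the first arrangement forward by $k/2$ slots, and compare this with the second arrangement rotated backward by $k/2$ slots. In both, an agent with offset $\xi$ that visits the boundary $p$ is within $O(\Delta)$ of $p-k/2+\xi$. At an end of the grid, this position is reflected into the grid in both. Lemma 6.1 joins the two placements in $O(\Delta+h)$ steps, and likewise joins consecutive rounds.

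A round thus takes $ck+O(\Delta+h)$ steps. Reaching the first arrangement and leaving the last take $O(k+h)$ steps. ∎

## 7. Non-full configurations

When there are vacancies, the division of the rows between the two directions must vary along the road. Algorithm 1 finds this division, but we need it to move whole trains. Near vacancies we add fictitious agents, so that all agents in a train have the same destination. Far from vacancies there is no room to do this, but we will see that it is not needed there.

We first check that small changes to an instance have a small effect on $\Lambda$.

**Lemma 7.1.** Let $T$ be admissible, and let $D,F\ge0$ be integers.

1. Add copies of some agents, with at most $F$ copies starting in any $2T+4D$ consecutive sites. Then move each start and target by at most $D$ sites. The time $T+F+14D$ is admissible for the result.
2. The time $T$ stays admissible if we add agents with $s=z$, each lying weakly to the left of all original starts and targets, or weakly to the right of them.

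*Proof.* For part 1, the new distances are at most $T+2D$. Suppose there is a violation at $(p,q)$ and $(p',q')$, with counts $R'$ and $B'$. Then
$$-(T+2D)<p-q\le p'-q'<T+2D,$$
so each count includes at most $F$ copies. By symmetry assume $b\ge a$, so that $b\ge\eta\ge h/3$.

In the original instance, $R(p+D,q-D)$ is positive and at least $R'-F$. It therefore exceeds $a(T+p-q+2D)$, whether or not $a=0$. Also,
$$B(p'+D,q'-D)\ge B(p'-D,q'+D)-4hD\ge B'-F-4hD>b(T+2D-p'+q')>0.$$
So $(p+D,q-D)$ and $(p'+D,q'-D)$ give a violation for $T$, a contradiction.

For part 2, an agent counted in opposing pairs must strictly reverse its order with another agent. The added agents do not. ∎

Divide part of the grid into blocks of exactly $k$ sites. A block is **pure** if, for every target block, the number of its agents bound for that block is a multiple of $k$.

**Lemma 7.2.** Let $k$ be even and let $T>0$ be an admissible multiple of $k$. Suppose all starts and targets lie in $M$ consecutive blocks, with $k/2$ further sites of the grid on each side. Suppose also that:

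1. the numbers of starts and of targets in each block are multiples of $k$;
2. every impure block is more than $3T/k$ blocks away from each of the $M$ blocks that has fewer than $hk$ starts or fewer than $hk$ targets.

Then there is a schedule of makespan $cT+O(\Phi(T,k))$.

*Proof.* On each side of the $M$ blocks, imagine $6T/k+1$ blocks filled with *filler* agents that have $s=z$. By Lemmas 7.1 and 5.3 there is a lane assignment $\alpha$. Regard each block as one site of capacity $H=hk$, and measure time in units of $k$. Then $k\alpha$, restricted to block boundaries, is a lane assignment.

Until the last paragraph we use these units, and $T$ is again the remaining time. We run Algorithm 1 with raised demands that are multiples of $k$. Then all values of $r_x$, $l_x$, $n_x$, $g$ and the lane assignment remain multiples of $k$.

Call a site $x$ *calm* if it is full and no target site in $[x-T,x+T]$ has a vacancy. Call it *deep* if all sites within distance $2T$ are calm. We maintain the invariant that every impure site is deep. It holds initially by assumption 2.

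*Raising the demands.* Let $\langle\cdot\rangle$ denote rounding to the nearest multiple of $k$, with ties rounded up. Put
$$g_x^+=g(x^+,x+T-\tfrac12),\qquad g_x^-=g(x^-,x-T+\tfrac12).$$
Round all demands up to multiples of $k$. The middle terms of (5.2) are multiples of $k$, so the rounded demands satisfy
$$\hat r_x\le\langle g_x^+/N\rangle,\qquad \hat l_x\le H-\langle g_x^-/N\rangle.\tag{7.1}$$
At a calm site $g_x^+=g_x^-$. There we raise both demands further, to equality in (7.1).

We check (5.3). If neither $x$ nor $y$ is calm, both are pure. Every bound on a demand used in Lemma 5.5 is then a multiple of $k$, so that proof still applies. If $x=y$ is calm, both sides equal $H$.

In the remaining case $x<y$ and one of the two is calm. Then $\bar e$ is constant on the range of targets of the calm site, so $\bar e(x+T-\frac12)\le\bar e(y-T+\frac12)$. Hence $g_x^+\le g_y^-+E$, where $E=e(y^-)-e(x^+)$ is a nonnegative multiple of $k$. It follows that $\langle g_x^+/N\rangle\le\langle g_y^-/N\rangle+E$, and (7.1) gives (5.3).

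*The invariant.* A calm site sends exactly $\langle g_x^+/N\rangle$ agents right. Adjacent calm sites have the same value of $g_x^+$, so the new site between them is calm. Hence both new sites beside a deep site are deep. A new site between two pure sites is pure. This preserves the invariant.

*Staying on the grid.* Let $x_0$ be the middle filler block on the left. It is deep at integer times, and $x_0+\frac12$ is deep at the other times. Suppose that at some integer time the number of agents left of $x_0^+$ has its initial value. Then $g_{x_0}^+=HN/2$, so $x_0$ sends $k\lceil h/2\rceil$ agents right. This lowers $g$ by the same amount and $N$ by one. The site $x_0+\frac12$ therefore sends $k\lfloor h/2\rfloor$ agents right and $k\lceil h/2\rceil$ back. So the number of agents left of $x_0^+$ is the same at all integer times.

In Algorithm 1, an agent that is weakly left of an agent with a larger target stays weakly left of it. Suppose a non-filler were left of the $M$ blocks at an integer time. Then all left fillers would be there too, so that region would hold more agents than it did initially. This is impossible, since the blocks between $x_0$ and the $M$ blocks were already full. The same argument applies on the right. Thus non-fillers stay within half a block of the $M$ blocks, and hence on the grid.

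*Moving the trains.* Return to the original units. In each half-step, split the agents leaving a block in each direction into trains of $k$, ordered by the offsets of Lemma 6.2. Put right-moving trains in the top rows and left-moving trains in the bottom rows, and omit the fillers. Move every train by $k/2$ sites. Since $r_{x-1}+l_x\le hk$, trains heading for the same place use different rows. Between half-steps each agent's position in its train changes by at most $2\Delta$, so regrouping takes $O(\Delta+h)$ steps by Lemma 6.1. There are $2T/k$ half-steps, and the first and last rearrangements take $O(k+h)$ steps. ∎

It remains to bring an arbitrary instance into one of the two forms we can handle.

**Proposition 7.3.** Every instance has a schedule of makespan $c\Lambda+O(L+L^{1/6}\Lambda^{5/6})$.

*Proof.* If $\Lambda\le L$, use Lemma 6.1. Otherwise set
$$Z=\lceil(\Lambda/L)^{1/6}\rceil,\qquad k=2Z^2L,\qquad w=CZ^3k,$$
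where the integer constant $C$ is fixed in Step 3. Implied constants in Steps 1–3 do not depend on $C$. We have $\Lambda\le Zw$. Once $C$ is fixed, $w=O(L^{1/6}\Lambda^{5/6})$, and $\Phi(T,k)=O(w)$ for $T=O(Zw)$.

By Lemma 6.1 we can afford to move all starts and targets by $O(w)$ sites. In particular we may assume that $m>3w$ and that all starts and targets are slots. We may also add agents, because deleting them from a schedule leaves a valid schedule.

Order the slots site by site. Skip the first $k/2$ sites, and mark off $J=\lfloor(m-k)/w\rfloor$ *zones* of $w$ sites, each divided into blocks of $k$ sites. Put $E_0=hw(J-1)-n$.

If $E_0<0$, fewer than $3hw$ slots are empty. Pack the starts to the left, keeping their order, and do the same with the targets. Fill the remaining slots with stationary agents. By Lemma 7.1 the resulting full instance has an admissible time $\Lambda+O(w)$, and Lemma 6.3 finishes the proof. From now on let $E_0\ge0$.

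*Step 1: gathering the vacancies.* Suppose the $i$th start is preceded by $e_i$ empty slots. Move it to slot number
$$i+hw\left\lfloor \frac{\min\{e_i,E_0\}}{hw}\right\rfloor,$$
counted from the beginning of zone 1. Treat the targets in the same way. Everything moves by $O(w)$ sites, so some time $\Lambda+O(w)$ is admissible. Zone $J$ is now empty, and every maximal run of empty slots in the zones has length at least $hw$.

Call a zone *open* if it has an empty slot in the start or the target configuration. An open zone and its two neighbors contain at least $hw$ empty slots of one of these configurations.

*Step 2: padding.* The *type* of an agent is the pair consisting of its start zone and its target zone. Only $O(Z)$ nonempty types start in each zone. To *pad* a nonempty type, add fewer than $k$ copies of one of its agents, so that its size becomes a multiple of $k$.

Whichever types we pad, any $O(Zw)$ consecutive sites receive $O(Z^2k)=O(w)$ copies. Suppose we then move starts and targets by at most $2w$ sites. By Lemma 7.1, a multiple $T=\Lambda+O(w)$ of $k$, which we can fix in advance, is admissible. Choose an integer $Z'=O(Z)$ such that $T\le Z'w$ and the two zones of every nonempty type are within $Z'$ of each other. Pad every type whose start zone is within $10Z'$ zones of an open zone.

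*Step 3: making room.* Consider an interval of zones that had $E$ empty start slots before padding. Widen it by $12Z'$ zones on each side. Only $O(Zhw)$ agents enter or leave the widened interval, so it had at most $E+O(Zhw)$ empty slots in either configuration. Hence $O(E/(hw)+Z)$ open zones lie within $11Z'$ of the original interval. Each open zone causes $O(Z^2k)$ copies. For large enough $C$, the number of copies starting in the interval is therefore
$$O(Z^2k)\cdot\big(E/(hw)+Z\big)\le (E+hw)/2.\tag{7.2}$$
The same holds with targets in place of starts.

Process the zones from left to right. Give the agents starting in a zone, copies included, consecutive slots grouped by type. Begin at the first slot of the zone or just after the last slot already used, whichever is later. Do the same for the targets.

Any overflow past a zone equals the number of copies minus the number of empty slots in some interval ending at that zone. By (7.2) it is at most $hw/2$. Past the empty zone $J$ it is zero, because there $E\ge hw$. So everything stays in the zones and moves by at most $2w$ sites, and $T$ is admissible. Gaps remain only at the ends of open zones.

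*Step 4: divisibility.* The number of agents belonging to each start zone is a multiple of $k$, since the zone is either padded or full. Consider a target zone $j$ within $9Z'$ of an open zone. The number of agents belonging to target zones before $j$ differs from the corresponding number for start zones only by padded types. So it is a multiple of $k$, and so is the size of each type ending in $j$.

By induction from the left, every gap in either configuration begins and ends at a multiple of $k$ slots. A block has $hk$ slots, so assumption 1 of Lemma 7.2 holds.

Now take a type whose start zone is within $8Z'$ of an open zone. In both configurations it occupies a run of slots that begins and ends at multiples of $k$. Listing its agents in the same order in both runs splits it into groups of $k$, each with one start block and one target block. So every impure block contains an agent whose start zone is more than $8Z'$ zones from all open zones. Such a block is at least $7Z'w>3T$ sites from every gap, which gives assumption 2. Lemma 7.2 finishes the proof. ∎

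All of these constructions take polynomial time, and only Lemma 6.2 uses randomness. This completes the proof of Theorem 4.3. We close with two consequences.

**Corollary 7.4.** Suppose the agents have any number of colors, agents of one color are interchangeable, and the final color pattern is prescribed. Then Theorem 4.3 holds with $\Lambda$ computed by matching the starts and targets of each color in left-to-right order.

*Proof.* Suppose a color has $i$ starts left of $p$ and $j$ targets left of $q$. It contributes at least $(i-j)_+$ to $R(p,q)$ and at least $(j-i)_+$ to $B(p,q)$. The ordered matching attains all of these bounds at once and minimizes $d$. It therefore minimizes $\Lambda$. ∎

**Corollary 7.5.** Under the standard rule:

1. If $h=o(d)$ and $m\ge3d$, the largest optimal makespan among instances with horizontal distances at most $d$ is $(2+1/\eta+o(1))\,d$.
2. If $h=o(m)$, the largest optimal makespan on the $h\times m$ grid is $(h/(2\eta)+o(1))\,m$.

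*Proof.* For part 1, take a violation and put $\sigma=p-q\le p'-q'$. Since $R\le h(d+p-q)$ and $B\le h(d-p'+q')$,
$$aT<hd+(b+1)\sigma,\qquad bT<hd-(a+1)\sigma.$$
Eliminating $\sigma$ gives $\big(a(a+1)+b(b+1)\big)T<h(h+1)d$. The coefficient of $T$ is least when $|a-b|\le1$, which yields $T<(2+1/\eta)d$. So $\Lambda\le\lceil(2+1/\eta)d\rceil$.

Conversely, let a full block of $d+\sigma$ columns move right by $d$, and let the full block of $d-\sigma$ columns just to its right move left by $d$. Take $\sigma=0$ for odd $h$ and $\sigma=\lceil d/\eta\rceil-1$ for even $h$. With $a=\eta$, the formula gives $\Lambda\ge(2+1/\eta)d-1$.

For part 2, add agents to make the instance full. For $p\le q$ we have $R(p,q)\le h(m+p-q)/2$, and symmetrically for $B$. So $T=\lceil hm/(2\eta)\rceil$ satisfies (6.1). Apply Lemma 6.3 with $h+\log m=o(k)$ and $k=o(m)$. Conversely, exchanging two adjacent full blocks of $\lfloor m/2\rfloor$ columns has $\Lambda\ge h\lfloor m/2\rfloor/\eta$. ∎

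## 8. Discussion

We have shown that the optimal makespan on a narrow grid is determined, to leading order, by the largest travel distance and by pairs of opposing convoys, each charged a whole number of lanes. However complicated the permutation, a nearly tight lower bound is witnessed by a single agent or by four cuts and a division of the rows.

The formula is exact for the relaxed model. On the grid, unlike the formula of [1], it has a lower-order error, and it assumes a prescribed final configuration. We leave the following questions open.

1. How large can $\mathrm{OPT}-c\Lambda$ be for fixed $h$? We have not tried to optimize the exponent $5/6$.
2. What replaces $\Lambda$ under the strict rule above half density? Some change is needed: with a single empty cell only one agent moves per step, and the makespan can be quadratic in $m$.
3. How closely can agents with only local sensing approach $c\Lambda$? Our lane assignment uses information about distant convoys.

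## Appendix A. Local rearrangements

*Proof of Lemma 6.1.* Under the strict rule, we first move the agents onto slots. The $2h$ cells of a site form a path, and pushing all its agents to one end takes at most $2h$ steps [1, Corollary 5.2]. Strict steps are reversible, so any other set of equally many cells in the site can be occupied within $4h$ steps. We treat the targets in the same way, in reverse.

Any permutation of a $2\times3$ array of slots takes $O(1)$ steps. For the standard rule this follows from the three-step exchange in [4, Figure 3]. For the strict rule it holds because all placements are reachable on a 2-connected graph that is not a cycle and has at least two empty vertices [15]. Hence the contents of any set of disjoint pairs of adjacent slots can be exchanged in $O(1)$ steps, using a constant number of batches of disjoint arrays.

Every permutation of an $h\times W$ grid is a product of at most $2h+W$ such sets of exchanges [8]. So arbitrary permutations inside disjoint windows of at most $W$ sites take $O(W+h)$ steps. This settles the case $d=0$.

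Number the starts from left to right, and likewise the targets. The $i$th start and the $i$th target are at most $d$ sites apart. Rearrange each site so that the $i$th agent is in the row congruent to $i$ modulo $h$. Then move that agent straight to the site of the $i$th target. Within a row both sequences of sites are strictly increasing, so there are no collisions. After another rearrangement within sites, the agents occupy exactly the target slots, and each is within $2d$ sites of its own.

Cut the grid into intervals of $4d$ sites, the last possibly shorter. At each boundary, equally many agents must cross in each direction, and all of them are within $2d$ sites of it. Exchange them, using disjoint windows around the boundaries. Finally, permute within each interval. The total is $O(d+h)$ steps. ∎
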